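# On the connectivity of the solution set of random regular signed SAT formulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** In regular signed $k$-SAT with truth-value set $[0,1]$, the satisfying interpretations of a formula form a compact subset of the unit cube. We ask when this set is connected for a random formula with $n$ variables and $cn$ clauses. For every $\varepsilon>0$ and every fixed, sufficiently large $k$, we prove that asymptotically almost surely it is connected if $c\le(1-\varepsilon)2^k\sqrt{2/k}$, and has exponentially many components if $(1+\varepsilon)2^k\sqrt{2/k}\le c\le 2^k$.

## 1. Introduction

A *regular signed literal* is an inequality "$x\le a$" or "$x\ge a$", where the variable $x$ ranges over an ordered set $V$ of truth values. A *$k$-rSAT formula* is a conjunction of $m$ clauses on $n$ variables, each clause being a disjunction of $k$ such literals. The case $V=\{0,1\}$ is classical $k$-SAT. Here we take $V=[0,1]$.

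The random formula $F_k(n,m,\infty)$ has independent clauses. Each has $k$ distinct uniformly chosen variables, uniformly chosen relations, and independent uniform right hand sides. We fix $k$ and $c$, put $m=\lfloor cn\rfloor$, and write *a.a.s.* for "with probability tending to $1$ as $n\to\infty$".

Work on random $k$-rSAT has concentrated on whether a solution exists. Manyà et al. [11] observed a phase transition in experiments. Laus and Theis [10] showed that the probability of satisfiability is monotone in $|V|$, bounded the critical ratio independently of $V$, and located the transition for $k=2$ and $V=[0,1]$ at $c=2$. Ballerstein and Theis [4] analyzed an algorithm for the related model with interval literals.

Continuous truth values raise a further question. The satisfying interpretations of $F$ form a finite union of closed boxes $S(F)\subset[0,1]^n$. *Is $S(F)$ connected?* In other words, can every solution be deformed into every other one without ever violating a clause? We know of no earlier work on this question for random $k$-rSAT.

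The closest results concern classical $k$-SAT. Clustering and frozen variables were established for ratios of order $2^k$ in [13, 3]. Achlioptas and Coja-Oghlan [1] proved that the solutions shatter from a ratio asymptotic to $2^k\ln k/k$ onwards. At lower ratios, a giant component [5] and local connectivity [14] are known. These last two results concern almost all solutions, whereas our question concerns all of them.

### Our contributions

We determine the point at which connectivity is lost, asymptotically in $k$.

**Theorem 1.** *For every $\varepsilon\in(0,\frac12)$ there is a $k_0$ such that the following holds for all fixed $k\ge k_0$ and $c>0$, with $F=F_k(n,\lfloor cn\rfloor,\infty)$.*

*(a) If $c\le(1-\varepsilon)2^k\sqrt{2/k}$, then a.a.s. $S(F)$ is nonempty and connected.*

*(b) If $(1+\varepsilon)2^k\sqrt{2/k}\le c\le2^k$, then a.a.s. $S(F)$ has at least $(1+\varepsilon)^n$ connected components.*

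On the vertices of the cube, $F$ is a classical random $k$-SAT formula. So, far beyond the ratio at which the Boolean solutions shatter, all of them are still joined by paths of satisfying interpretations.

The heuristic behind the threshold is as follows. Call a box a *cage* if each of its $2n$ facets is defined by a literal of some clause whose other literals are false on the whole box. A solution inside a cage cannot leave it. Each of the $2n$ clauses costs a factor of order $r=2^{-k}c$, while the box, whose sides have length of order $1/k$, can be placed in roughly $k^n$ ways. The expected number of cages is about $(r^2k/2)^n$.

The main difficulty in (a) is that a component need not lie in a cage. We use Alexander duality to turn a second component into a homology class, from which we extract an approximate cage. The tools are the deletion–link sequence for independence complexes, as in Meshulam [12], and a greedy procedure in the manner of Kleitman and Winston [9]. Cages play the role that cross-polytopes play in Kahle's work on random clique complexes [8].

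Cages are also continuous analogues of the cores and covers of classical $k$-SAT [3, 6]. The difficulty in (b) is that they have no redundancy, so an approximate cage is of no use. We apply the second moment method with balancing weights, an idea from [2, 6], followed by the small subgraph conditioning of Robinson and Wormald [7].

### Organization of the paper

Section 2 describes the random model and translates connectivity into homology. Sections 3 and 4 prove the two parts of Theorem 1. Section 5 lists open questions.

## 2. Basics about random $k$-rSAT and its solution set

As in [10], we calculate in the model in which the variables of all $km$ slots are chosen independently. The probability that no clause repeats a variable is bounded away from $0$, so a.a.s. statements carry over to $F_k(n,m,\infty)$.

Put $r=2^{-k}c$ and $\ell=\ln k$. We always assume that $k$ is large, and that $n$ is large in terms of $k$ and $c$. Constants in $O(\cdot)$ are absolute, while those in $O_k(\cdot)$ may depend on $k$ and $c$. The symbol $o(1)$ refers to $n\to\infty$, and $o_k(1)$ to $k\to\infty$, uniformly in $c$.

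### The conflict graph

Two literals "$x\le a$" and "$x\ge b$" on the same variable *conflict* if $b\le a$, that is, if they cannot both be false. The $2n$ unit clauses "$x_i\ge0$" and "$x_i\le1$" are called *walls*. The word "clause" is reserved for clauses of $F$.

The vertices of the *conflict graph* $G$ are the walls and the clauses without a repeated variable. Two vertices are adjacent if they contain conflicting literals. We write $N[\cdot]$ for closed neighbourhoods, and identify an induced matching with its vertex set. For a vertex set $W$, let $\operatorname{Ind}(W)$ be the simplicial complex of its independent subsets, and put
$$h_d(W)=\dim\tilde H_{d-1}(\operatorname{Ind}(W);\mathbb Q).$$

**Lemma 2.**

*(a) If no clause repeats a variable, then $S(F)$ has exactly $h_n(V(G))$ components.*

*(b) For $b\in W$ we have $h_d(W)\le h_d(W\setminus\{b\})+h_{d-1}(W\setminus N[b])$.*

*(c) If $W$ is an induced matching with $j$ edges, then $h_j(W)=1$ and all other $h_d(W)$ vanish.*

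*(d) If $h_d(W)>0$, then $G[W]$ has no isolated vertex, and $|W|\ge2d$.*

*Proof.* (a) Each vertex of $G$ is violated on a nonempty open box in $\mathbb R^n$, and the union of these boxes is $\mathbb R^n\setminus S(F)$. A family of them has a common point if and only if it is independent. By the nerve theorem, the union is homotopy equivalent to $\operatorname{Ind}(V(G))$. Alexander duality gives $\tilde H_{n-1}(\mathbb R^n\setminus S(F))\cong H^0(S(F))$.

(b) Apply Mayer–Vietoris to $\operatorname{Ind}(W\setminus\{b\})$ and the star of $b$, which meet in $\operatorname{Ind}(W\setminus N[b])$.

(c) The complex is the boundary of a $j$-dimensional cross-polytope.

(d) An isolated vertex makes the complex a cone. Hence $|N[b]\cap W|\ge2$ for all $b\in W$, and the bound follows from (b) by induction. ∎

Suppose that $h_d(W)>0$. To *process* $b\in W$ means to replace $(W,d)$ by $(W\setminus\{b\},d)$ if $h_d(W\setminus\{b\})>0$, and by $(W\setminus N[b],d-1)$ otherwise. The second case is called a *paid move*. By Lemma 2(b), processing preserves the property $h_d(W)>0$.

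### Words and gaps

Fix $w$ clauses and expose their variables and right hand sides. Read the relations of the $d_i$ literals on $x_i$ in order of increasing right hand side. This gives independent uniform *words* in $\{\le,\ge\}^{d_i}$, in which a conflict is a letter $\ge$ preceding a letter $\le$. Each choice of all the words has probability $2^{-kw}$, and
$$\binom mw2^{-kw}\le\frac{(rn)^w}{w!},\qquad\prod_i(d_i+1)\le(1+kw/n)^n.\tag{1}$$

Record, for each letter $\le$, the number of letters $\ge$ before it. This maps the words of length $d$ with $j$ letters $\le$ and $g$ conflicts injectively to partitions of $g$. So there is at most one such word when $g\in\{0,1\}$, and for $t>0$,
$$\sum_{\text{words}}e^{-t\cdot\#\text{conflicts}}\le(d+1)\prod_{j\ge1}(1-e^{-tj})^{-1}\le(d+1)e^{2/t}.\tag{2}$$
The expected number of pairs of clauses sharing two variables is $O_k(1)$. Hence, a.a.s., counting conflicts instead of edges of $G$ makes a difference of only $o(n)$.

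The right hand sides on $x_i$ divide $[0,1]$ into *gaps*, numbered $0,\dots,d_i$. The *cut* of a word with $j$ letters $\le$ is gap number $j$.

The pairs (variable, right hand side) form a Poisson process of intensity $kw/n$ on $\{1,\dots,n\}\times[0,1]$, conditioned on having its expected number of points. In upper bounds we may drop this conditioning, at the price of a polynomial factor. Seen from an end of $[0,1]$, or from a point of the process (by the Mecke formula), the successive gap lengths are then dominated by independent exponential variables.

## 3. Proof of Theorem 1(a)

Put $\eta=\ell^{-2}$, $J=\lfloor\eta n\rfloor$ and $\delta=1/\lceil\ell^{1/4}\rceil$. The next two lemmas assert the absence of certain subformulas, so in their proofs we may take $r=(1-\varepsilon)\sqrt{2/k}$.

**Lemma 3.** *A.a.s. the following hold.*

*(a) Any $j$ clauses, $1\le j\le J$, contain more than $j$ variables. Any independent set of $J$ clauses contains all but at most $\eta n$ variables.*

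*(b) Any set of $Ln$ clauses of $G$, $L\ge3$, induces a subgraph of maximum degree at least $L\ln^2(kL)/900$.*

*(c) Let $T$ be an independent set of $J$ clauses. If a union of $1/\delta$ independent sets avoids $N[T]$ and consists of $w$ clauses and $v$ walls, then $w+2v\le(2+\delta)n$.*

*Proof.* (a) The expected number of counterexamples to the first statement is at most $\sum_{j\le J}(e^2c(j/n)^{k-2})^j=o(1)$. For the second, by (1), it is at most $e^{rn}(k+1)^n2^n(1-\eta)^{kJ}=o(1)$.

(b) Let $\Lambda=L\ln(kL)/30$. By (1), and (2) with $t=1/\Lambda$, the expected number of sets of $Ln$ clauses with at most $\Lambda^2n$ conflicts is at most
$$\bigl[(er/L)^L(1+kL)e^{3\Lambda}\bigr]^n\le\bigl[2\bigl(4(kL)^{-1/15}\bigr)^L\bigr]^n\le2^{-n}.$$
So a.a.s. every set of $Ln$ clauses induces average degree at least $\Lambda^2/L$.

(c) Let $s=1/\delta$. By (a), at most $\eta n$ variables have both walls outside $N[T]$. A counterexample therefore yields disjoint sets of clauses $I_1,\dots,I_s$ of total size $w$, with each $T\cup I_a$ independent, and $v$ walls outside $N[T]$ on distinct variables, such that $(2+\delta/2)n\le w+2v\le3n$.

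On each variable, the cut of $T\cup I_a$ lies inside the cut of $T$. So the number of admissible words is at most
$$\sum_{\text{gaps of }T}\ \prod_{a=1}^s\bigl(1+\#\{\text{points of }I_a\text{ in the gap}\}\bigr).$$
In the Poisson model, $T$ has intensity $\tau=kJ/n$, and each $I_a$ has intensity at most $3k$. The expectation of the sum is thus at most
$$(1+\tau)\,s!\,(1+3k/\tau)^s\le k\cdot k^{o_k(1)\delta}.$$
If the variable carries one of the $v$ walls, the cut of $T$ is a prescribed end gap, and the first factor $k$ disappears. Since $1/k\le2r^2$, the expected number of counterexamples is at most
$$n^{O_k(1)}\max_{w,v}\ e^{rn}\frac{(srn)^w}{w!}\,3^nk^{n-v}k^{o_k(1)\delta n}\le\bigl(r^{2+\delta/2}k^{1+o_k(1)\delta}\bigr)^n=o(1).\qquad∎$$

The clauses of a cage form an induced matching with $2n$ vertices. We now exclude approximate versions of this structure.

**Lemma 4.** *A.a.s. there are no vertex sets $M\subset Y$ such that*

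- *$M$ is an induced matching of clauses, and $|M|\ge(2-300\delta)n$;*
- *$Y$ contains at most one wall of each variable, and $|Y|\ge(2-4\eta)n$;*
- *every vertex of $Y$ has at most $60$ neighbours in $M$.*

*Proof.* Passing to subsets, we may assume $|Y|\le2n$. Let $Y$ consist of $w$ clauses and $v$ walls, and put $X=Y\setminus M$. Then $|X|=O(\delta n)$, and we may assume that there are $O(\delta n)$ conflicts between $X$ and $M$.

If a word has two conflicts, then some letter takes part in two conflicts. Hence every variable carries at most one conflict within $M$, and all but $O(\delta n)$ variables carry exactly one. Once the $w$ clauses are chosen, there are $e^{o_k(1)n}$ ways to choose $M$, the walls, and the variables without a conflict. Fix these choices. Each word of $M$ is now determined by its cut.

Every clause of $M$ must contain one of the at most $2n$ literals involved in conflicts within $M$. Given the unordered collection of literals of $M$, their arrangement in the slots is uniform. So this requirement has conditional probability at most
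$$\binom{2n}{|M|}k^{|M|}\Big/\binom{k|M|}{|M|}=e^{-(2+o_k(1))n}.$$

The conflicts between $X$ and $M$ do not depend on the arrangement. Give each of them weight $\frac12$, which costs a factor $2^{O(\delta n)}$. Suppose that a literal of $X$ has its right hand side $g$ gaps away from the cut of $M$. One of its two possible relations produces at least $g$ conflicts, so the two weights add up to at most $1+2^{-g}$.

In the Poisson model, $M$ has intensity $\tau\in[k,2k]$ and $X$ has intensity $\tau'=O(\delta k)$. The expected total weight of the words on one variable is therefore at most
$$\mathbf E\sum_j\exp\Bigl(\tau'\sum_g2^{-|g|}\,|\text{gap}_{j+g}|\Bigr)\le(1+\tau)\prod_{g\in\mathbb Z}\Bigl(1-2^{-|g|}\frac{\tau'}{\tau}\Bigr)^{-1}\le(2+o_k(1))k.$$
A wall conflicts with all letters of one relation. So for a variable with a wall in $X$, the sum over $j$ is damped geometrically, and the bound improves to $3$.

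Altogether, as $w=(2+o_k(1))n$ and $3/(2k)\le r$, the expected number of pairs $(M,Y)$ is at most
$$e^{o_k(1)n}\max_{w,v}\frac{(rn)^w}{w!}(2k)^{n-v}3^ve^{-2n}\le\Bigl((1+o_k(1))\,\frac{r^{2-4\eta}k}2\Bigr)^n=\bigl((1-\varepsilon)^2+o_k(1)\bigr)^n.\qquad∎$$

From now on we assume the conclusions of Lemmas 3 and 4.

**Lemma 5.** *Let $T$ be an independent set of $J$ clauses, and let $W$ avoid $N[T]$. If $h_d(W)>0$ for some $d\ge(1-2\delta)n$, then $W$ contains an induced matching with at least $(2-50\delta)n$ vertices.*

*Proof.* While $W$ contains at least $3n$ clauses, process the clause of large degree given by Lemma 3(b). The number of paid moves is at most
$$1+n\int_3^\infty\frac{900\,dL}{L\ln^2(kL)}\le\delta n.$$
Now $|W|\le5n$. Next, process vertices of degree at least $1/\delta$ in $G[W]$ while there are any. This takes at most $5\delta n$ paid moves. Afterwards $G[W]$ is $(1/\delta)$-colourable, so $|W|\le(2+\delta)n$ by Lemma 3(c). At this point $d\ge(1-8\delta)n$ and $|W|-2d\le17\delta n$.

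Finally, process vertices of degree at least $2$. Every move lowers $|W|-2d$, which stays nonnegative by Lemma 2(d). We end with all degrees equal to $1$ and $d\ge(1-25\delta)n$. ∎

*Proof of Theorem 1(a).* Classical random $k$-SAT is a.a.s. satisfiable up to ratio $2^k\ln2-O(k)$ [2], so $S(F)$ a.a.s. contains a vertex of the cube. Suppose that it is disconnected.

Then $h_n(V(G))\ge2$, whereas the walls alone have $h_n=1$. Delete the clauses one by one. By Lemma 2(b), when $h_n$ drops we obtain a clause $b_1$ and a set $W$ avoiding $N[b_1]$ with $h_{n-1}(W)>0$. Count this as a paid move, and go on processing clauses until $J$ paid moves have been made. The clauses $b_1,b_2,\dots$ of the paid moves form an independent set.

We cannot run out of clauses after $j<J$ paid moves. Otherwise, by Lemma 2(c,d), $W$ would consist of both walls of $n-j$ variables. None of these variables occurs in $b_1,\dots,b_j$, contrary to Lemma 3(a). So we obtain an independent set $T$ of $J$ clauses, and a set $W_0$ avoiding $N[T]$ with $h_{n-J}(W_0)>0$.

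Let $M_0\subset W_0$ be a matching given by Lemma 5. Start again from $(W_0,n-J)$, and process vertices that have at least $60$ neighbours in $W\cap M_0$. Stop when there is none, or after $\lfloor\delta n\rfloor$ paid moves. Let $W$ be the final set and $s$ the number of paid moves.

Lemma 5 gives a matching $M_1\subset W$. Since $M_0\cup M_1$ is a union of four independent sets, Lemma 3(c) yields
$$60s\le|M_0\setminus W|\le|M_0\cup M_1|-|M_1|\le51\delta n.$$
Thus $s<\lfloor\delta n\rfloor$, and the process stopped for lack of vertices. Moreover,
$$|W\cup M_0|\ge2(n-J-s)+60s\ge(2-2\eta)n.$$

Obtain $Y$ from $W\cup M_0$ by discarding the walls of the at most $\eta n$ variables not occurring in $T$. Let $M$ consist of those edges of $M_0$ whose ends are both clauses in $W$. By Lemma 3(c), $M_0$ contains at most $51\delta n$ walls, so $|M|\ge(2-254\delta)n$. The pair $(M,Y)$ contradicts Lemma 4. ∎

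## 4. Proof of Theorem 1(b)

In this section $(1+\varepsilon)\sqrt{2/k}\le r\le1$. We write $\vartheta$ for any quantity that tends to $0$ faster than every power of $1/k$.

### Cells and levels

Divide $[0,1]$ into $q=k^2$ equal bins, numbered $1,\dots,q$. The *kind* of a literal consists of its relation and the bin of its right hand side, which almost surely is not a bin boundary.

A *cell* is a pair $u=(a,b)$ with $1\le a<b\le q$. It has the interval $Q(u)=[\frac{a-1}q,\frac bq]$, the *base point* $a/q$, and two *guards*, namely the kinds $(\ge,a)$ and $(\le,b)$. With respect to $u$, a kind has *state*

- $\mathsf T$, if its literals hold at the base point;
- $\mathsf F$, if they fail on all of $Q(u)$;
- $\mathsf U$, otherwise.

Of the $2q$ kinds, $q$ have state $\mathsf T$, among them the guards, and $q-(b-a+1)$ have state $\mathsf F$.

Draw a cell with probability $\mu(a,b)$ proportional to $e^{-2(b-a)/k}$. The normalizing sum is $(1+o_k(1))k^3/2$, and $b-a$ has mean $(1+o_k(1))k/2$. So the entropy $H$ of $\mu$ satisfies $e^H=(1+o_k(1))ek^3/2$. A given kind is a guard with probability at most $2/q$. This probability, and that of each state, is either $0$ or at least $k^{-3}$, as the cells with $b=a+1$ show.

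For a kind $\omega$, let $f(\omega)$ be the probability of state $\mathsf F$, and $\bar f(\omega)$ that of $\mathsf F$ or $\mathsf U$. For uniform $\omega$, both are asymptotically uniform on $[0,1]$ as $k\to\infty$, and $\bar f$ has mean exactly $\frac12$.

For a slot $j$, let $\varphi_j$ be the product of $f$ over the other $k-1$ slots of its clause. Then $\mathbf E\varphi_j=(2e^{-1/2}+o_k(1))2^{-k}$. The *level* $\lambda$ of the slot is $\varphi_j$ rounded down to a power of $e^{-1/k}$. It is independent of the slot's kind. Let $P(\lambda)$ be its distribution.

Call $\lambda$ *useful* if $e^{-0.55k}\le\lambda\le e^{-0.45k}$ and $\lambda P(\lambda)\ge k^{-3}2^{-k}$. Under the distribution biased by $\varphi_j$, Chebyshev's inequality shows that $k^{-1}\ln\varphi_j$ concentrates at $\int_0^12x\ln x\,dx=-\frac12$. There are $O(k^2)$ levels in the stated range, so the useful ones account for a fraction $1-o_k(1)$ of $\mathbf E\varphi_j$. We merge all other levels into one level $\lambda=0$. By Markov's inequality, $P(0)\ge\frac12$.

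A variable has on average $D_\lambda+o(1)$ slots of a given kind and level, where $D_\lambda=ckP(\lambda)/(2q)$. We have $D_\lambda\ge e^{0.44k}$ for all levels, and $\lambda D_\lambda\ge rk^{-4}/2$ for useful ones. Define $\Gamma$ by
$$(1-k^{-1}-k^{-2})\,\Gamma\sum_\lambda\lambda D_\lambda=1.$$
Then
$$\Gamma=(1+o_k(1))\frac{\sqrt e\,k}r,\qquad\Gamma^2e^{-H}=\frac{2+o_k(1)}{r^2k}.\tag{3}$$

### The core

A literal is *broad* if $0.01\le\bar f\le0.99$. A clause is *weak* if it has fewer than $202$ broad literals. Remove every variable that occurs in a weak clause, or in more than $(1+k^{-2})D_\lambda$ slots of some kind and level.

Call a clause *active* if it contains no removed variable and is not among the first $\lfloor m/k\rfloor$ clauses. Repeatedly remove any variable that has fewer than $(1-k^{-1}-k^{-2})D_\lambda$ slots of some kind and level in active clauses. The $n_0$ remaining variables form the *core*.

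The *type* of a slot holding a core variable records its kind, its level, and whether its clause is active. There are $O(k^4)$ types. Let $d_{i,t}$ count the slots of type $t$ holding $x_i$, and let $N_t=\sum_id_{i,t}$. A clause is *abandoned* if at least three of its slots hold removed variables.

**Lemma 6.** *A.a.s. the following hold.*

*(a) At most $4^{-k}n$ variables are removed, and they occur in at most $\vartheta n$ clauses.*

*(b) Some assignment of the removed variables satisfies all abandoned clauses.*

*(c) For all $i$ and $t$, we have $d_{i,t}\le(1+O(1/k))N_t/n_0$ and $N_t\ge nD_\lambda/(2k)$.*

*(d) Each sequence of $k$ kinds occurs in at most $2m(2q)^{-k}$ clauses.*

*Proof.* For each variable, kind and level, count the slots in the first $\lfloor m/k\rfloor$ clauses and in the other clauses separately. Call a variable *exceptional* if one of its counts deviates from the mean by more than $D_\lambda/(4k^2)$, or if it occurs in a weak clause. A clause is weak with probability at most $k^{201}0.03^{k-201}$. By Chernoff's and McDiarmid's inequalities, a.a.s. at most $10^{-k}n$ variables are exceptional.

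Any other removed variable has at least $6k$ slots in clauses containing a variable removed earlier. So if $b=\lfloor4^{-k}n\rfloor$ variables are removed, then at least $3b$ clauses have two slots among the first $b$ of them. This has probability at most
$$\binom nb\binom m{3b}(kb/n)^{6b}\le(ek^62^{-k})^b.$$
By Chernoff's inequality and a union bound, a.a.s. any $b$ variables occupy at most $2kcb$ slots. This proves (a).

As $\sum_{j\le b}(e^2ck^3j/n)^j=o(1)$, a.a.s. no $j\le b$ variables fill three slots in each of $j$ clauses. By Hall's theorem, each abandoned clause can be given a removed variable of its own. This proves (b).

For active types, $d_{i,t}/D_\lambda$ lies between $1-k^{-1}-k^{-2}$ and $1+k^{-2}$. For the other types it is at most $k^{-1}+2k^{-2}$, and it is at least $k^{-1}-k^{-2}$ unless $x_i$ is exceptional. This gives (c). Part (d) is the law of large numbers. ∎

Condition on all relations and right hand sides, on the removed variables and their slots, and on the $d_{i,t}$. Assume that the conclusions of Lemma 6 hold, and fix an assignment as in (b).

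Give $x_i$ exactly $d_{i,t}$ *copies* of type $t$. Permuting the core variables among the slots of one type changes none of the data on which we condition. Hence the formula arises from a uniformly random type-preserving bijection between copies and slots.

### A weighted count of cages

A random *configuration* $\sigma$ is drawn independently for each core variable $x_i$, as follows. Draw a cell $u_i=(a_i,b_i)$ from $\mu$. This gives every copy of $x_i$ a state.

For each of the two guards, consider the active copies $e$ of that kind, and put $\kappa_e=\Gamma\lambda_e\le e^{-0.44k}$. Their sum $\kappa$ lies in $[1,1+2/k]$. Pick one copy with probabilities $\kappa_e/\kappa$. Independently, pick at most one more with probabilities $\kappa'_e\le3\kappa_e/k$, defined by $(1-\kappa_e/\kappa)(1-\kappa'_e)=1-\kappa_e$. The picked copies change their state from $\mathsf T$ to a new state $\mathsf K$.

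Thus each guard has one or two copies in state $\mathsf K$. Moreover, the state of a copy has a distribution $p_t$ that *depends only on its type $t$*. The nonzero values of $p_t$ on $\mathsf T,\mathsf F,\mathsf U$ are at least $k^{-4}$, and the nonzero values of $N_tp_t(\mathsf K)$ are at least $k^{-8}n$.

Now let $C$ be a clause that is not abandoned. Call its first $200$ broad core slots *special*, and its other core slots *ordinary*. Write $p_j$ for the distribution belonging to slot $j$, and put $\pi_j=p_j(\mathsf K)$ and $\pi_C=\sum_j\pi_j$. By (3),
$$\pi_j=O\bigl(\varphi_j/(rk)\bigr),\qquad\pi_C\le\vartheta,\qquad\sum_C\pi_C\le4n.\tag{4}$$
A *pattern* assigns states to the core slots of $C$. Let $E_j$ be the pattern with $\mathsf K$ in slot $j$ and $\mathsf F$ elsewhere. Let $\mathcal N$ be the event that all ordinary slots have state $\mathsf F$ or $\mathsf U$.

We define a random pattern with marginals $p_j$. For each $j$, it is $E_j$ with probability $\pi_j$. Otherwise, draw the states independently from
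$$\tilde p_j=\frac{p_j-\pi_j\delta_{\mathsf K}-(\pi_C-\pi_j)\delta_{\mathsf F}}{1-\pi_C}.$$
This is a probability distribution, because $\pi_C>\pi_j$ implies $p_j(\mathsf F)\ge k^{-3}$. If $\mathcal N$ occurs in this draw, redraw the special slots: a uniformly chosen one receives $\mathsf T$, and the others are drawn independently from $(200\tilde p_j-\delta_{\mathsf T})/199$. The redrawing preserves the marginals.

Let $\psi_C$ be the density of this pattern with respect to the product $p$ of the $p_j$. On the support of $p$, it is positive exactly on the $E_j$ and on the patterns with a $\mathsf T$ and no $\mathsf K$. By construction,
$$\mathbf E_p[\psi_C\mid\text{state of slot }j]=1,\tag{5}$$
$$|\psi_C-1|\le O(k^4\pi_C)+O(1)\mathbf 1_{\mathcal N}+\sum_j\mathbf 1[\mathsf K\text{ in slot }j]+\sum_j\mathbf 1_{E_j}/\varphi_j.\tag{6}$$
Here and below, such sums run over the slots with $\pi_j>0$. For abandoned clauses put $\psi_C=1$.

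If $C$ has no removed variable, then $\mathbf P_p(\mathcal N)=O(\prod_j\bar f_j)$, and $\varphi_l=O(\prod_j\bar f_j)$ for special $l$. So Lemma 6(a,d) gives
$$\sum_C\mathbf P_p(\mathcal N)=O(rn),\qquad\sum_C\mathbf P_p(\mathcal N)^2\le\vartheta n,\qquad\sum_C\sum_{j\text{ special}}\pi_j=O(n/k).\tag{7}$$

Call $\sigma$ *typical* if the vector counting the copies of each type and state is within distance $K_0\sqrt n$ of its mean, and the empirical distribution of the cells is within $n^{-1/3}$ of $\mu$. Choose $K_0=O_k(1)$ so that this has probability at least $\frac12$. The bijection carries the states from copies to slots, and we define
$$Z=\mathbf E_\sigma\Bigl[\mathbf 1[\sigma\text{ typical}]\prod_C\psi_C\Bigr].$$

Suppose that $\sigma$ contributes to $Z$. Its base points, together with the fixed values of the removed variables, form a point $x(\sigma)\in S(F)$. Any solution with $x_i\in Q(u_i)$ for all core variables must satisfy every literal in state $\mathsf K$. Its core coordinates therefore lie in the interiors of the $Q(u_i)$. Consequently, *the component of $x(\sigma)$ stays inside these intervals*.

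### Pairs of configurations

For two configurations, put $\Delta=\sum_i|a_i-a_i'|/(qn_0)$. Call them *close* if $\Delta\le\ell^2/k$, and *far* otherwise. Typical configurations have $\sum_i(b_i-a_i)\le kn_0$. So two contributing configurations whose points lie in the same component are close.

Let $R(\sigma,\sigma')$ be the expectation of $\prod_C\psi_C\psi'_C$ over the bijection, where primes refer to $\sigma'$. Let $M_t(s,s')$ count the copies of type $t$ with the pair of states $(s,s')$, and put $\nu_t=M_t/N_t$. Let $M^{\mathsf F}$ count the copies with state $\mathsf K$ in one configuration and $\mathsf F$ in the other. Define $M^*$ likewise, with "$\mathsf F$ or $\mathsf U$" in place of $\mathsf F$.

**Lemma 7.** *Let $\sigma,\sigma'$ be typical. With products over the copies $e$ in state $\mathsf{KK}$,*
$$R(\sigma,\sigma')\le\begin{cases}e^{\vartheta n}\prod_e\bigl(e^{-\ell^2/2}/\lambda_e\bigr)&\text{if they are far,}\\[2pt] e^{O(rn+n/\ell+M^*)}\,(\ell/r)^{M^{\mathsf F}/2}\prod_e(1/\lambda_e)&\text{if they are close.}\end{cases}$$

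*Proof.* The pairs of states in the slots are distributed like independent draws from the $\nu_t$, conditioned on having the counts $M$. This event has probability at least $n^{-O_k(1)}$. Choose weights $\theta_t(s,s')\in(0,1]$, and let $\Theta$ be their product over the slots of a clause. Then
$$R(\sigma,\sigma')\le n^{O_k(1)}\prod_{t,s,s'}\theta_t(s,s')^{-M_t(s,s')}\ \exp\sum_C\bigl(\mathbf E_\nu[\Theta\psi\psi']-1\bigr).\tag{8}$$
For far pairs take $\theta_t(\mathsf{KK})=\lambda e^{\ell^2/2}$. For close pairs take $\theta_t(\mathsf{KK})=\lambda$ and $\theta_t(\mathsf{KF})=\theta_t(\mathsf{FK})=\sqrt{r/\ell}$. All other weights are $1$. It remains to bound the sum in (8).

Let $\rho(\omega)$ be the fraction of core variables for which the kind $\omega$ fails at both base points. Its mean over $\omega$ is $(1-\Delta)/2$. By Lemma 6(c), $\nu_t(\{\mathsf F,\mathsf U\}^2)\le(1+O(1/k))\rho(\omega)$. So, for any fixed set $I$ of $k-O(1)$ positions, Lemma 6(d) gives
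$$\sum_C\prod_{j\in I}\nu_j(\{\mathsf F,\mathsf U\}^2)=O\bigl(rn(1-\Delta)^{|I|}\bigr),\tag{9}$$
where the sum is over clauses with core variables in these positions. For far pairs this is at most $\vartheta n$, even after summing over the polynomially many sets $I$.

The marginals of $\nu_t$ are $p_t+O_k(n^{-1/2})$. Hence (5) gives $\sum_C\mathbf E_\nu(\psi-1)=O_k(1)$, and likewise for $\psi'$. We may thus replace $\Theta\psi\psi'-1$ by $\Theta\psi\psi'-\psi-\psi'+1$. Let $\mathcal K$ be the event that both patterns contain a $\mathsf K$.

*Outside $\mathcal K$.* Here the expression is at most $|\psi-1||\psi'-1|$. By symmetry, assume that the primed pattern has no $\mathsf K$, and expand using (6). By (4) and (7), the terms with a factor $k^4\pi_C$ contribute $\vartheta n$. So do the terms $\mathbf 1_{\mathcal N'}\mathbf 1[\mathsf K\text{ in slot }j]$, which have expectation $O(\pi_j\prod_{l\ne j}\bar f_l)$.

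The remaining terms are $\mathbf 1_{\mathcal N'}\mathbf 1_{\mathcal N}$ and $\mathbf 1_{\mathcal N'}\mathbf 1_{E_j}/\varphi_j$. For far pairs, they contribute $\vartheta n$ by (4) and (9). For close pairs, the first contributes $O(rn)$ by (7). The second has expectation at most $2\pi_j$ if $j$ is special, and at most $2\nu_j(\{\mathsf K\}\times\{\mathsf F,\mathsf U\})$ if $j$ is ordinary. It therefore contributes $O(n/k+M^*)$.

*On $\mathcal K$.* We have $\mathbf P_\nu(\mathcal K)\le\sum_j\nu_j(\mathsf{KK})+2\pi_C^2$ and $\mathbf E_\nu[\psi;\mathcal K]\ge(1-o(1))\sum_j\nu_j(\mathsf{KK})$. Hence $1-\psi-\psi'$ contributes at most
$$\vartheta n-\sum_tM_t(\mathsf{KK}).\tag{10}$$
The term $\Theta\psi\psi'$ is supported on the pairs of patterns $(E_j,E_{j'})$.

The pairs with $j=j'$ contribute $\sum_tM_t(\mathsf{KK})\theta_t(\mathsf{KK})G_t$, where $G_t$ is the average of $\varphi_j^{-2}\prod_{l\ne j}\nu_l(\mathsf{FF})$ over the slots $j$ of type $t$. Since $\nu_l(\mathsf{FF})\le(1+o(1))f_l$, we have $G_t\le(1+o(1))/\lambda$. For far pairs, (9) and Lemma 6(c) give $G_t\le O(k^6)(1-\Delta)^{k-1}/\lambda\le e^{-\ell^2/2}/\lambda$. In both cases, this contribution and (10) add up to at most $\vartheta n$.

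By (4) and (9), the pairs with $j\ne j'$ contribute $O\bigl(\theta(\mathsf{KF})^2(1-\Delta)^{k-2}n/r\bigr)$. This is $\vartheta n$ for far pairs and $O(n/\ell)$ for close ones. ∎

We next average over the picks. Suppose that $u_i$ and $u'_i$ have a guard in common, and let $0<z\le1$. Two given copies are both picked with probability at most $6\kappa_e\kappa_{e'}/k$. Since $\Gamma=O(k^{3/2})$, the product over the copies of this guard in state $\mathsf{KK}$ satisfies
$$\mathbf E\prod_e(z/\lambda_e)\le1+\kappa\Gamma z+O\bigl((\Gamma z/k)^2\bigr)=1+(1+o_k(1))\Gamma z.\tag{11}$$

**Lemma 8.** *The close pairs contribute at most $(1+\varepsilon)^{-3n/2}$ to $\mathbf EZ^2$.*

*Proof.* Fix the cells, and average the bound of Lemma 7 over the picks. Apart from $e^{O(rn+n/\ell)}$, each variable gives one of the following factors.

- If $u_i=u_i'$, the variable does not contribute to $M^*$, and the factor is $(1+o_k(1))\Gamma^2$.
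- If the cells have exactly one common guard, it does not contribute to $M^{\mathsf F}$, and the factor is $O(\Gamma)$.
- Otherwise the factor is $O(\ell/r)$. Indeed, at most one guard of each cell has state $\mathsf F$ for the other cell, and this guard has a second picked copy with probability $O(1/k)$.

A typical sequence of cells $(u'_i)$ has probability $e^{-(H+o(1))n_0}$. For close typical pairs,
$$e^{2n_0/\ell}\prod_i\exp\Bigl(-\frac{|a_i-a'_i|+b'_i-a'_i}{k\ell^3}\Bigr)\ge1.$$
Insert this factor, and sum freely over each $u_i'$. The cells in the second case have total weight $O(k\ell^3)$, and those in the third have total weight $O(k^2\ell^6)$. By (3), the contribution is at most
$$\Bigl[\Gamma^2e^{-H}\bigl(1+o_k(1)+O(r\ell^7)\bigr)\Bigr]^{n_0}=\Bigl[\frac{2+o_k(1)}{r^2k}+O\Bigl(\frac{\ell^7}{rk}\Bigr)\Bigr]^{n_0}\le\bigl[(1+\varepsilon)^{-2}+o_k(1)\bigr]^{n_0}.\qquad∎$$

To treat the other pairs, we use the following coordinates for the possible pairs of states:
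$$y_{t,s,s'}=k\Bigl(\frac{\nu_t(s,s')}{p_t(s)p_t(s')}-1\Bigr)\quad\text{for }(s,s')\ne\mathsf{KK},\qquad y_{t,\mathsf{KK}}=\frac{k^{33}}n\bigl(M_t(\mathsf{KK})-N_tp_t(\mathsf K)^2\bigr).$$
We write $\|y\|$ for the maximum norm.

The *shape* of a variable is $(d_{i,t})_t$, and the shape of a clause is its list of types, with removed slots marked. There are $O_k(1)$ shapes. It suffices to argue along subsequences, so we assume that their frequencies converge.

Suppose that the patterns of all clauses are drawn independently with densities $\psi_C$. The resulting counts of types and states satisfy the local limit theorem on the full lattice of counts with totals $N_t$. Indeed, every type occurs in a shape of positive limiting frequency. Within the support of $\psi_C$, a slot can move among its possible states other than $\mathsf K$ while another slot has state $\mathsf T$. It can also move between $\mathsf K$ and $\mathsf T$ while all other slots have state $\mathsf F$. These moves generate the lattice. The same holds for pairs of patterns.

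**Lemma 9.** *As $z\to\infty$, the limit superior in $n$ of the contribution to $\mathbf EZ^2$ of the pairs with $\|y\|\ge z/\sqrt n$ tends to $0$.*

*Proof.* For independent configurations, each coordinate of $y$ is a centred sum of independent terms, one for each variable. Except for the $\mathsf{KK}$ coordinates, the terms range over intervals of length $O(k^{13}/n)$. For $\mathsf{KK}$, the uncentred terms are at most $2k^{33}/n$, and they are nonzero with probability at most $2e^{-0.44k}$. The inequalities of Hoeffding and Bernstein give
$$\mathbf P(\|y\|\ge x)\le O_k(1)\,e^{-k^{-27}nx^2}\qquad(0\le x\le k^{-33}).\tag{12}$$

Consider the far pairs with $\|y\|>k^{-33}$. Apply Lemma 7 and Hölder's inequality with exponents $1+1/k$ and $k+1$. As $\lambda^{-1/k}<2$ for useful levels, (11) and (12) bound their contribution by $\exp(\vartheta n-k^{-95}n)=o(1)$. Close pairs are covered by Lemma 8.

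For $\|y\|\le k^{-33}$, consider the polynomial
$$\Phi(y)=\sum_C\mathbf E_\nu[(\psi_C-1)(\psi_C'-1)].$$
By (5), it has no constant or linear term. For complex $y$ with $\|y\|\le1$, we have $|\nu_t|\le(1+\frac1k)\,p_t\otimes p_t+\beta_t\delta_{\mathsf{KK}}$, where $\beta_t=k^{-33}n/N_t$. Given state $\mathsf K$ in one or more specified slots, $|\psi_C-1|$ has $p$-expectation at most $2$. Expanding the product measure and using (4), (6) and (7), we get
$$|\Phi(y)|\le e\sum_C\bigl(\mathbf E_p|\psi_C-1|\bigr)^2+O\Bigl(\sum_tN_t\beta_t\Bigr)\le k^{-28}n.$$
The Schwarz lemma now yields
$$|\Phi(y)|\le k^{-28}n\|y\|^2.\tag{13}$$

With all weights equal to $1$, (8) reads $R\le n^{O_k(1)}e^{\Phi(y)}$. By (12) and (13), this disposes of the pairs with $\|y\|\ge n^{-1/4}$.

For smaller $y$, the polynomial factor can be replaced by $O_k(1)$. Indeed, $R/\prod_C\mathbf E_\nu[\psi\psi']$ is the probability of the counts $M$ under $\nu$ tilted by $\prod\psi\psi'$, divided by their probability under $\nu$. The tilted clause distributions converge to those for $y=0$. So, if $d$ is the dimension of the lattice, the numerator is $O_k(n^{-d/2})$ by the local limit theorem. The denominator has order $n^{-d/2}$ by Stirling's formula. The lemma now follows from (12) and (13). ∎

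### Conditioning on short cycles

We use small subgraph conditioning in the following form [7, Theorem 1 and Lemma 1]. Let countably many variables $X_\gamma$ converge jointly to independent Poisson variables with means $\alpha_\gamma>0$. Let $Z\ge0$ and $\delta_\gamma>-1$. Suppose that
$$\frac{\mathbf E\bigl[Z\prod_\gamma(X_\gamma)_{j_\gamma}\bigr]}{\mathbf EZ}\to\prod_\gamma\bigl(\alpha_\gamma(1+\delta_\gamma)\bigr)^{j_\gamma}\tag{14}$$
for all finitely supported $(j_\gamma)$, and that
$$\frac{\mathbf EZ^2}{(\mathbf EZ)^2}\to\exp\sum_\gamma\alpha_\gamma\delta_\gamma^2<\infty.\tag{15}$$
Then $Z/\mathbf EZ$ converges in distribution to an almost surely positive variable.

**Lemma 10.** *A.a.s. $Z\ge1/n$.*

*Proof. The moments.* Given $\sigma$, the expectation of $\prod_C\psi_C$ is the probability of its counts under independent clause patterns, divided by their probability under independent slots with distributions $p_t$. For deviations of order $\sqrt n$, this converges to a ratio of Gaussian densities. By the central limit theorem for $\sigma$, $\mathbf EZ$ has a finite positive limit. The same description applies to $R(\sigma,\sigma')$, and by Lemma 9 it determines the limit of $\mathbf EZ^2$.

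Choose orthonormal bases $(\chi_{t,a})$ of the functions of mean zero in $L^2(p_t)$. The counts $M$ are determined by the counts of $\sigma$, those of $\sigma'$, and the vector $\xi$ with entries
$$\xi_{t,a,b}=N_t^{-1/2}\sum_{e\text{ of type }t}\chi_{t,a}(\sigma_e)\,\chi_{t,b}(\sigma'_e).$$
These three blocks are uncorrelated under each of our three distributions: independent configurations, independent clause patterns, and independent slots.

Write the respective limiting covariance matrices of $\xi$ as $I+A$, $I+B$ and $I$. Let $A_{ee'}$ be the covariance matrix between the basis functions at two distinct copies $e,e'$ of a variable. The $(t,t')$ block of $A$ is the limit of $(N_tN_{t'})^{-1/2}\sum A_{ee'}\otimes A_{ee'}$, summed over such pairs of types $t,t'$. The matrix $B$ arises in the same way from the matrices $B_{jj'}$ of two distinct slots of a clause. The Gaussian integral factorizes over the three blocks, and so
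$$\frac{\mathbf EZ^2}{(\mathbf EZ)^2}\to\mathbf E_{\xi\sim N(0,I+A)}\frac{\exp\bigl(\frac12\xi^{\top}(I-(I+B)^{-1})\xi\bigr)}{\sqrt{\det(I+B)}}=\det(I-AB)^{-1/2}.\tag{16}$$

*The cycles.* Classify the cycles of the incidence graph of core variables and clauses by the shapes they visit and the positions of the copies and slots they use. Let $X_\gamma$ count the cycles of class $\gamma$. Degrees are bounded, and any fixed number of compatible copy–slot pairs is present with probability asymptotic to the product of their $1/N_t$. By the method of moments, the $X_\gamma$ are asymptotically independent Poisson variables. We discard classes whose limiting mean $\alpha_\gamma$ is zero.

Let $1+\delta_\gamma$ be the expectation of $\prod\psi_C$ along such a cycle, when the slots on the cycle receive their states from its variables, and the other slots are independent with distributions $p_t$. It is positive, because with positive probability no slot has state $\mathsf K$ and each non-abandoned clause has a special slot off the cycle in state $\mathsf T$.

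By (5), $\delta_\gamma$ is the trace of the alternating product of the $A_{ee'}$ and $B_{jj'}$ around the cycle. A cycle with $j$ clauses has $2j$ choices of a starting variable and a direction. Therefore
$$\sum_{\gamma\text{ with }j\text{ clauses}}\alpha_\gamma\delta_\gamma^2=\frac{\operatorname{tr}\bigl((AB)^j\bigr)}{2j}.\tag{17}$$

Condition on the presence of finitely many specified disjoint cycles. With probability $1-o(1)$, the other core slots of their clauses receive distinct new variables, and hence independent states. The remaining clauses give the same limiting Gaussian ratio as before, since the counts change by a bounded amount. The normalized counts are asymptotically independent of the finitely many variables involved. So $\mathbf EZ$ is multiplied by $\prod(1+\delta_\gamma)+o(1)$. Overlapping cycles have expected number $o(1)$ and leave the conditional expectation of $Z$ bounded. This proves (14).

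*Convergence of the series.* For deviations of order $\sqrt n$, the polynomial $\Phi$ tends to its quadratic part $\frac12\xi^\top B\xi$. By (12), (13) and Fatou's lemma, $\mathbf Ee^{\xi^\top B\xi}<\infty$ for $\xi\sim N(0,I+A)$. Thus $(I+A)^{1/2}B(I+A)^{1/2}\prec I$. For $0\le z\le1$ we have $I+zB\succ0$ and $I-(I+zB)^{-1}\preceq zB$. Hence
$$\det(I-zAB)=\det(I+zB)\,\det\bigl(I-(I+A)(I-(I+zB)^{-1})\bigr)>0.$$
So $-\frac12\ln\det(I-zAB)$ is analytic along $[0,1]$. Its Taylor coefficients are the nonnegative numbers (17). By Pringsheim's theorem, its series converges at $z=1$. Together with (16), this proves (15), and the lemma follows. ∎

*Proof of Theorem 1(b).* For a component $\mathcal C$ of $S(F)$, let $Z_{\mathcal C}$ be the contribution to $Z$ of the configurations with $x(\sigma)\in\mathcal C$. Only close pairs contribute to $\sum_{\mathcal C}Z_{\mathcal C}^2$. By Lemma 8 and Markov's inequality, this sum is a.a.s. at most $n(1+\varepsilon)^{-3n/2}$. By Lemma 10 and the Cauchy–Schwarz inequality, the number of components is a.a.s. at least
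$$\frac{Z^2}{\sum_{\mathcal C}Z_{\mathcal C}^2}\ge n^{-3}(1+\varepsilon)^{3n/2}\ge(1+\varepsilon)^n.\qquad∎$$

## 5. Conclusion and Outlook

For $V=[0,1]$ and large $k$, the solution set falls apart at a ratio asymptotic to $2^k\sqrt{2/k}$, well inside the satisfiable range. Our proofs need $k$ to be very large, and for fixed $k$ they leave a window of relative width $o_k(1)$.

**Conjecture.** *For every sufficiently large $k$ there is a constant $c_k^{\mathrm{conn}}$ such that $S(F)$ is a.a.s. connected for $c<c_k^{\mathrm{conn}}$, and a.a.s. disconnected for $c_k^{\mathrm{conn}}<c\le2^k$.*

The cages in Section 4 have sides of length about $1/(2k)$. This suggests that a finite truth-value set, with moves of one variable to an adjacent value, behaves like $[0,1]$ once $|V|$ is much larger than $k$.

**Question.** *How does the connectivity threshold depend on $|V|$ when $|V|$ is of order $k$?*

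Finally, the homological argument shows that paths exist without constructing them.

**Question.** *In the range of Theorem 1(a), is there a polynomial-time algorithm that a.a.s. finds a path in $S(F)$ between any two given solutions?*
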